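# Two Time-scale Off-Policy TD Learning beyond the Mixing Time: Sharp Stability Threshold and Steady-State Error

Claude

*Autonomous unpublished manuscript*

## Abstract

TD with gradient correction (TDC) updates a value parameter with a slow stepsize $\alpha$ and an auxiliary parameter with a fast stepsize $\beta$. On a Markovian trajectory with mixing time $\tau$, existing bounds are informative only when both stepsizes are below $1/\tau$. We determine how far this requirement can be relaxed. TDC is mean-square stable whenever $\beta(1+\alpha\tau)^2$ is below a constant, and a two-dimensional example diverges once this quantity exceeds a larger constant. Thus the fast stepsize need not depend on the mixing time, and comparable stepsizes can be as large as $\tau^{-2/3}$ but no larger. For $\alpha\le1/\tau$, we also find the worst-case steady-state error up to constant factors. When the value function is linear in the features, this error is of order $\alpha+\beta\min\{1,\beta\tau\}$.

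## 1 Introduction

Off-policy evaluation estimates the value function of a target policy from a trajectory generated by another policy. With linear function approximation, temporal difference (TD) learning can diverge on this task [2]. The TDC algorithm [3] avoids this by pairing the value parameter $\theta$, updated with stepsize $\alpha$, with an auxiliary parameter $w$, updated with a larger stepsize $\beta$.

Xu, Zou and Liang [1] gave a non-asymptotic analysis of projected TDC along a Markovian trajectory. For constant stepsizes and mixing time $\tau$, their Theorem 2 bounds the limiting mean-square error by order $\alpha\tau+(\beta\tau+\alpha/\beta)^{1/2}$, up to logarithms. Kwon et al. [4] sharpened the dependence on the stepsizes to $\alpha+\beta^2$ for general linear two time-scale recursions, assuming that $\beta\tau$ is small. Neither result is informative once $\beta\tau\ge1$. For general linear recursions this cannot be helped: Section 4.1 gives one that diverges for every $\alpha$ as soon as $\beta>1/(\tau-1)$.

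- *Must the stepsizes of TDC itself be below $1/\tau$? If not, exactly how large can they be?*

The authors of [1] also ask why constant stepsizes leave TDC with a large error, and they attribute it to the tracking error of $w$. The bound of [4] suggests otherwise, since the fluctuations of $w$ have mean square of order $\beta$ and reach $\theta$ only at order $\beta^2$. That bound, however, describes stepsizes that are small relative to a fixed chain.

- *What is the error of TDC as a joint function of $\alpha$, $\beta$ and $\tau$, and when does the fast iterate limit the accuracy of the slow one?*

### 1.1 Our Contribution

We find the stability region of TDC up to constants. With the conditioning and the importance weights fixed, and $\alpha/\beta$ below an explicit constant, the region is $\beta(1+\alpha\tau)^2\lesssim1$ (Theorems 1 and 2). To our knowledge, Theorem 1 is the first guarantee for off-policy TDC that remains informative when $\beta\tau\gg1$. It needs no projection.

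We then give matching upper and lower bounds on the steady-state error for $\alpha\tau\le1$ (Theorem 3). The fluctuations of $w$ reach $\theta$ at full size when $\beta\tau\gtrsim1$. For realizable problems, the bias grows like $\beta\sqrt\tau$ until that point, and the mixing time enters the sample complexity additively (Corollary 1).

The proof does not freeze the iterates while the chain mixes. It shows that TDC dissipates an energy along the trajectory, whether or not the chain has mixed. Mixing is used only to show that the dissipation controls the iterates.

### 1.2 Related Work

**Two time-scale stochastic approximation.** Finite-time bounds for linear recursions with Markovian noise appear in [4, 5, 6, 7]. Recent work treats the bias and error of nonlinear recursions [8, 9], with an application to TDC in [8]. These results either restrict the stepsizes in terms of mixing or have constants that depend on it. The closest is [4], which also shows a bias linear in each stepsize.

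**The role of the mixing time.** Bresler et al. [10] show for least squares that the cost of mixing depends on whether the model is well specified. Huo et al. [11] relate the bias of one time-scale recursions to mixing. An additive dependence on the mixing time is known for tabular Q-learning [12].

**Techniques used here.** The variable $\theta-(\alpha/\beta)w$ and its quadratic energy are used by Lim and Lee [13] for the mean ODE of gradient TD methods. Telescoping along a trajectory appears in the worst-case analysis of TD [14]. Combining dissipation with observability is classical in adaptive identification [15], as is the slowdown of adaptive filters at high gain [16]. We also use Datko's passage from summability to exponential decay [17], a first-order version of the decoupling in [18], and a variant of the two-state divergence example in [19].

## 2 Problem Formulation

### 2.1 Off-policy Value Function Evaluation

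Consider a Markov decision process with a measurable state space, finitely many actions, bounded rewards $r_t=r(s_t,a_t,s_{t+1})$ and discount factor $\gamma\in(0,1)$. The trajectory follows a behavior policy $\pi_b$ with stationary distribution $\mu$. The target policy $\pi$ is absolutely continuous with respect to $\pi_b$, so $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$ satisfies $\mathbb E[\rho_t|s_t]=1$.

Given features $\phi_t=\phi(s_t)\in\mathbb R^d$, let
$$A=\mathbb E_\mu[\rho_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top],\qquad C=\mathbb E_\mu[\phi_t\phi_t^\top],\qquad b=\mathbb E_\mu[\rho_tr_t\phi_t].$$
The goal is to compute $\theta^*=A^{-1}b$. The matrices $A$ and $C$ have the opposite sign in [1].

### 2.2 Two Time-Scale TDC

With $\delta_t=r_t+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t$, the updates are
$$\theta_{t+1}=\theta_t+\alpha\rho_t\big(\delta_t\phi_t-\gamma\phi_{t+1}\phi_t^\top w_t\big),\qquad w_{t+1}=w_t+\beta\big(\rho_t\delta_t-\phi_t^\top w_t\big)\phi_t. \tag{1}$$
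These are the updates of [1] without the projections. Our assumptions are quantitative forms of theirs. We write $|\cdot|$ for the Euclidean and operator norms.

**Assumption 1 (Conditioning).** $|A^{-1}|\le1/\lambda$ and $C\succeq\lambda I$.

**Assumption 2 (Boundedness).** $|\phi(s)|\le1$ for all $s$, and $\rho_t\le\bar\rho$.

**Assumption 3 (Mixing).** The positive integer $\tau$ satisfies $\sup_sd_{TV}(\mathbb P(s_\tau\in\cdot\,|s_0=s),\mu)\le1/4$.

By submultiplicativity [20, Chapter 4], Assumption 3 implies
$$\sup_sd_{TV}(\mathbb P(s_k\in\cdot\,|s_0=s),\mu)\le2^{-\lfloor k/\tau\rfloor}. \tag{2}$$

The noise at the solution is $\xi_t=\rho_t(r_t+\gamma\phi_{t+1}^\top\theta^*-\phi_t^\top\theta^*)$, and $\mathbb E_\mu[\phi_t\xi_t]=0$. Let $0\le\zeta\le\sigma$ satisfy, at every state,
$$\mathbb E[\xi_t^2|s_t]\le\sigma^2,\qquad|\mathbb E[\xi_t|s_t]|\le\zeta,$$
and put $N=\sigma^2+\zeta^2\tau$. The number $\zeta$ bounds the Bellman residual of $\theta^*$. One can take $\zeta=0$ in the *realizable* case, where the value function of $\pi$ is linear in the features.

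We call positive stepsizes *admissible* if $\eta:=\alpha/\beta\le1/(2\sqrt{\bar\rho})$. Some bound on $\eta$ is necessary: for $d=1$ and $A<0$, even the mean dynamics are unstable when $\eta>C/|A|$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\lambda$ and $\bar\rho$.

## 3 Main Theorems

### 3.1 Stability beyond the Mixing Time

**Theorem 1.** *There are $c_0,c_1>0$, depending only on $\lambda$ and $\bar\rho$, such that the following holds under Assumptions 1–3. Suppose the stepsizes are admissible and*
$$\beta(1+\alpha\tau)^2\le c_0. \tag{3}$$

*(a) Let $T_*=(1+\alpha\tau)^2(1/\alpha+\beta\tau^2)$. Two runs of (1) on the same trajectory, from any initial state, satisfy*
$$\mathbb E\big[|\theta_t-\theta_t'|^2+\eta|w_t-w_t'|^2\big]\lesssim e^{-c_1t/T_*}\,\mathbb E\big[|\theta_0-\theta_0'|^2+\eta|w_0-w_0'|^2\big].$$

*(b) If $w_0=0$, then for any initial state and all $T\ge(\tau+1/\beta)/c_1$,*
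$$\frac1T\sum_{t<T}\mathbb E|\theta_t-\theta^*|^2\lesssim(1+\alpha\tau)^4\Big(\frac{|\theta_0-\theta^*|^2}{\alpha T}+\beta\sigma^2+\zeta^2\Big).$$

*(c) If $s_0\sim\mu$, the limit $\mathcal E=\lim_t\mathbb E|\theta_t-\theta^*|^2$ exists, does not depend on $(\theta_0,w_0)$, and satisfies $\mathcal E\lesssim(1+\alpha\tau)^4(\beta\sigma^2+\zeta^2)$.*

When $\alpha\tau\le1$, condition (3) asks only that $\beta$ be below a constant, and the mixing time disappears from the bounds in (b) and (c). The auxiliary parameter may then adapt to the current region of the state space long before the chain leaves it. Condition (3) also allows $\alpha\gg1/\tau$.

### 3.2 Divergence above the Threshold

**Theorem 2.** *There are absolute constants $c_2,c_3,c_4>0$ with the following property. Suppose $0<\alpha\le\beta\le c_2$ and $\beta(1+\alpha\tau)^2\ge c_3$. Then there is a finite problem with $d=2$, $\gamma=1/2$ and zero rewards that satisfies Assumptions 1–3 with $\lambda=1/20$ and $\bar\rho=16$, and on which TDC started from $\theta_0=(1,0)$, $w_0=0$ obeys*
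$$\mathbb E|\theta_t-\theta^*|\ge e^{c_4\alpha\beta t}\quad\text{for all large }t.$$

Hence (3) cannot be improved by more than a constant factor. For $\alpha\asymp\beta$, the largest stepsize that is stable on all problems in the class has order $\tau^{-2/3}$. For $\beta$ a small constant, the largest stable $\alpha$ has order $1/\tau$.

### 3.3 Steady-State Error

Define
$$\Psi=\begin{cases}(\sigma^2+\zeta^2\tau)(\alpha+\beta^2\tau),&\beta\tau\le1,\\[2pt] \beta\sigma^2+\zeta^2,&\beta\tau>1.\end{cases}$$

**Theorem 3.** *Suppose the stepsizes are admissible, $\alpha\tau\le1$ and $\beta\le\min\{c_0/4,1/32\}$.*

*(a) Every problem satisfying Assumptions 1–3 has $\mathcal E\lesssim\Psi$.*

*(b) For all $\tau\ge32$ and $0\le\zeta\le\sigma$, some finite on-policy problem with $d=1$, $A=C=1$ and $|r_t|\le\sigma$, with these parameters $\tau,\sigma,\zeta$, has $\mathcal E\gtrsim\Psi$. The same lower bound holds for the projected algorithm of [1], started at zero, with any radii $R_\theta\ge3\sigma$ and $R_w\ge5\sigma$.*

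The term $\alpha/\beta$ and the square root in the bound of [1] therefore do not appear in the true error of (1). The explanation proposed there is nevertheless correct for $\beta\tau\ge1$. In that regime the worst realizable error is of order $\beta\sigma^2$, however small $\alpha$ is.

For illustration, take $\alpha=1/T$ and $\beta=T^{-2/3}$, the constant-stepsize analogue of the tuning recommended in [1]. The worst realizable error is then of order $\sigma^2T^{-2/3}$ throughout $\tau\le T\le\tau^{3/2}$. It falls to order $\sigma^2/T$ only when $T\gtrsim\tau^3$. Comparable stepsizes avoid this delay.

**Corollary 1.** *Let $s_0\sim\mu$, $w_0=0$, $\alpha=c\min\{1/\tau,\epsilon/N\}$ and $\beta=2\sqrt{\bar\rho}\,\alpha$, where $c=c(\lambda,\bar\rho)$ is small enough. Then $\mathbb E|\theta_t-\theta^*|^2\le\epsilon$ after*
$$O\Big(\Big(\tau+\frac{\sigma^2+\zeta^2\tau}{\epsilon}\Big)\log\Big(2+\frac{|\theta_0-\theta^*|^2}{\epsilon}\Big)\Big)\ \text{steps}.$$

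For realizable problems this is $\tilde O(\tau+\sigma^2/\epsilon)$. The blockwise bound of [1] multiplies $1/\epsilon$ by the mixing time.

## 4 Examples

### 4.1 General Linear Recursions Need $\beta\tau\lesssim1$

Let $\chi_t\in\{\pm1\}$ be a Markov chain with $\mathbb E[\chi_{t+1}|\chi_t]=\ell\chi_t$, where $\ell=1-1/\tau$. It satisfies Assumption 3. For $\alpha,\beta\in(0,1)$, consider
$$\theta_{t+1}=\theta_t+\alpha(2\chi_tw_t-\theta_t),\qquad w_{t+1}=w_t+\beta(\chi_t\theta_t-w_t).$$
The averaged recursion consists of two decoupled contractions. However, $(\mathbb E\theta_t,\mathbb E[\chi_tw_t])$ evolves by the matrix
$$M=\begin{pmatrix}1-\alpha&2\alpha\\ \ell\beta&\ell(1-\beta)\end{pmatrix},\qquad\det(I-M)=\alpha(1-\ell-\ell\beta).$$
If $\beta>1/(\tau-1)$, the determinant is negative, so $M$ has an eigenvalue above one for every $\alpha$. Theorem 1 therefore depends on the specific structure of TDC.

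### 4.2 Rotating Features

This example proves Theorem 2. Let $L=\lfloor\tau/25\rfloor$, $\gamma=1/2$ and $r\equiv0$. For $0\le j<L$, let $\nu_j\in\mathbb R^2$ be the unit vector at angle $2\pi j/L$, and let $\nu_j^\perp$ be its rotation by $\pi/2$. *Episode* $j$ visits five states, whose features are, in order,
$$\tfrac14\nu_j,\qquad\nu_j\ \text{or}\ 0,\qquad0,\qquad\nu_j^\perp,\qquad0.$$
At the first state, the target policy takes an action leading to the state with feature $\nu_j$. The behavior policy takes that action with probability $1/16$, and otherwise takes one leading to the state with feature $0$. The policies agree everywhere else.

The episodes run in order. After the last one, the chain enters a rest state $o$ with feature $0$. From $o$ it moves to episode $0$ with probability $1/(5L)$ per step.

Within an episode, the first-order drift along $\nu_j$ cancels. What remains is growth at rate $\alpha\beta$, caused by the correlation of consecutive updates. The direction $\nu_j^\perp$ contracts at rate $\alpha$. When $\alpha\tau\gg1$, this contraction keeps the error aligned with the rotating direction $\nu_j$, at a loss of only about $1/(\alpha\tau^2)$ per episode. Growth wins when $\alpha^2\beta\tau^2\gg1$.

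### 4.3 A Random Walk Driven by the Noise

These examples prove Theorem 3(b). There is one action, and $\gamma=1/4$. The state is $(x_t,\phi_t)\in\mathbb Z_L\times\{\pm1\}$, and its second coordinate is the feature. The first coordinate is the lazy simple random walk on the cycle. Put $f_t=\cos(2\pi x_t/L)$ and $\ell=\cos^2(\pi/L)$.

The feature evolves by $\phi_{t+1}=\chi_t\phi_t$. Given the past, the sign $\chi_t$ has mean $\kappa f_t$ and is independent of the next step of the walk. Here $\kappa\in\{0,1/2\}$. The reward is $r_t=\phi_tR_t$, where $R_t$ is one of
$$R_t^{(1)}=\zeta f_t,\qquad R_t^{(2)}=\frac{\sigma L}{10}(f_{t+1}-\ell f_t).$$
The second choice is realizable. Its noise has conditional mean zero, but it moves the walk, and so it remains correlated with $\chi$ for about $L^2$ steps.

## 5 Conclusion

For constant-stepsize TDC, we determined the stability region up to constants, and the worst-case steady-state error whenever $\alpha\tau\le1$. Several matters remain open. For $\alpha\tau>1$ we have only the upper bound in Theorem 1(c), and we do not claim that its exponent is sharp. We have not optimized the dependence on $\lambda$ and $\bar\rho$, and we do not treat diminishing stepsizes.

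## References

[1] T. Xu, S. Zou, Y. Liang. Two time-scale off-policy TD learning: Non-asymptotic analysis over Markovian samples. NeurIPS, 2019.

[2] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

[3] R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári, E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.

[4] J. Kwon, L. Dotson, Y. Chen, Q. Xie. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067.

[5] H. Gupta, R. Srikant, L. Ying. Finite-time performance bounds and adaptive learning rate selection for two time-scale reinforcement learning. NeurIPS, 2019.

[6] M. Kaledin, E. Moulines, A. Naumov, V. Tadic, H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. COLT, 2020.

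[7] S. Haque, S. Khodadadian, S. Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.

[8] A. Ch. Madhusudanarao, R. Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246.

[9] D. Lamouri, D. Baudry, N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.

[10] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, X. Wu. Least squares regression with Markovian data: Fundamental limits and algorithms. NeurIPS, 2020.

[11] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. SIGMETRICS, 2023.

[12] G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. NeurIPS, 2020.

[13] H.-D. Lim, D. Lee. Backstepping temporal difference learning. ICLR, 2023.

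[14] R. Schapire, M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. Machine Learning, 1996.

[15] B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. IEEE Trans. Automatic Control, 1977.

[16] M. Sondhi, D. Mitra. New results on the performance of a well-known class of adaptive filters. Proc. IEEE, 1976.

[17] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. SIAM J. Math. Anal., 1972.

[18] V. Konda, J. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. Ann. Appl. Probab., 2004.

[19] J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. Machine Learning, 1996.

[20] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

# Supplementary Materials

## A Technical Proofs for Stability

### A.1 Proof Sketch of Theorem 1

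Step 1 changes variables so that the coupling between the two iterates cancels in a quadratic energy. That energy is dissipated through $\phi_t^\top w_t$. Step 2 bounds both iterates by the dissipation, using a short time window for $w$ and a longer one for the other variable. Step 3 uses (3) to show that dissipation exceeds the energy injected by multiplicative noise. Step 4 deduces exponential forgetting and a stationary solution. The lemmas are proved in Section A.3.

### A.2 Proof of Theorem 1

Write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and let $\mathcal F_t$ be the history up to $s_t$. We allow any initial law and any square-integrable $\mathcal F_0$-measurable initial iterates. The estimates can therefore be restarted at any time. All second moments are finite, since the coefficients of (1) are bounded.

**Step 1.** *Change of variables.* Define
$$e_t=\theta_t-\theta^*,\qquad u_t=e_t-\eta w_t,\qquad y_t=\phi_t^\top w_t,\qquad y_t'=\phi_{t+1}^\top w_t,$$
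$$g_t=\phi_t-\gamma\rho_t\phi_{t+1},\qquad h_t=\rho_t(\phi_t-\gamma\phi_{t+1}),\qquad p_t=y_t+\eta\rho_t(y_t-\gamma y_t').$$
Since $\rho_t\delta_t=\xi_t-h_t^\top e_t$, the updates (1) become
$$u_{t+1}=u_t+\alpha g_ty_t,\qquad w_{t+1}=w_t+\beta\phi_tq_t,\qquad q_t:=\xi_t-h_t^\top u_t-p_t. \tag{4}$$
Put
$$D_t^2=\|y_t\|^2+\|y_t'\|^2,\qquad V_t=\|u_t\|^2+\eta\|w_t\|^2,\qquad W_t=V_t-\tfrac54\alpha\|y_t\|^2.$$
Then $V_t\asymp\|e_t\|^2+\eta\|w_t\|^2$. Also $\alpha\|y_t\|^2\le\beta V_t$, so $V_t/2\le W_t\le V_t$ when $\beta\le2/5$. Finally,
$$\|p_t\|\lesssim D_t,\qquad\|q_t\|\lesssim\sigma+\|u_t\|+D_t. \tag{5}$$

**Step 2.** *Bound the iterates by the dissipation.* Write $[u]_T=(\sum_{t<T}\|u_t\|^2)^{1/2}$, and define $[w]_T$, $[e]_T$ and $[D]_T$ likewise. Let
$$m=\tau\lceil\log_2(2/\lambda)\rceil,\qquad n=K\lceil\tau+1/\beta\rceil,$$
where the integer $K\ge16/\lambda$ is chosen below. Then $m\le n$. Let $T\ge4n$.

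Lemma 3 and Minkowski's inequality give, with constants independent of $K$,
$$[w]_{T-m}\lesssim(1+\beta\tau)[D]_T+\beta\tau[u]_T+\beta\sqrt{T\tau N}, \tag{6}$$
$$[u]_{T-2n}\lesssim\frac{[w]_{T-m}}{\beta n}+\frac{\zeta\tau\sqrt T}{n}+(1+\alpha n)[D]_T.$$
Comparing $u_t$ with $u_{t-2n}$ for $T-2n\le t<T$, Lemma 2 gives
$$[u]_T\le2[u]_{T-2n}+O(\alpha n)[D]_T.$$
Combine these three bounds, using $\zeta\tau\le\sqrt{\tau N}$ and $1+\beta\tau\le\beta n$:
$$[u]_T\lesssim\frac\tau n[u]_T+(1+\alpha n)[D]_T+\frac{\sqrt{T\tau N}}n.$$
Since $\tau/n\le1/K$, we can fix $K=K(\lambda,\bar\rho)$ so that the first term on the right is absorbed. With $K$ fixed, $\alpha n\lesssim1+\alpha\tau$.

Set $\Delta=\beta\sqrt{\tau N}/(1+\beta\tau)$, and note that $\Delta^2\le\beta\sigma^2+\zeta^2$. Substituting the bound on $[u]_T$ back into (6), we obtain
$$[u]_T+\frac{[w]_{T-m}}{1+\beta\tau}\lesssim(1+\alpha\tau)[D]_T+\sqrt T\,\Delta. \tag{7}$$

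**Step 3.** *Close the energy estimate.* Since $y_t$ is $\mathcal F_t$-measurable,
$$2\mathbb E[y_t\xi_t]\le2\zeta D_t\le D_t^2/20+20\zeta^2.$$
Summing Lemma 1 over $t<T$ therefore gives
$$[D]_T^2\lesssim V_0/\alpha+T(\beta\sigma^2+\zeta^2)+\beta[u]_T^2.$$
By (7), the last term is $O(\beta(1+\alpha\tau)^2)[D]_T^2+O(\beta T\Delta^2)$. If $c_0$ in (3) is small enough, it follows that
$$[D]_T^2\lesssim V_0/\alpha+T(\beta\sigma^2+\zeta^2). \tag{8}$$
Now $e_t=u_t+\eta w_t$ and $\eta(1+\beta\tau)\le1+\alpha\tau$. Applying (7) and (8) with horizon $T+m\le2T$ yields
$$[e]_T^2\lesssim(1+\alpha\tau)^4\big(V_0/\alpha+T(\beta\sigma^2+\zeta^2)\big).$$
This proves (b).

**Step 4.** *Forgetting and stationarity.* The difference of two runs solves (1) for the problem with zero rewards, in which $\theta^*=0$ and $\sigma=\zeta=0$. For this problem, letting $T\to\infty$ in (7) and (8) gives
$$[u]_\infty^2\lesssim(1+\alpha\tau)^2V_0/\alpha,\qquad\sum_{t\ge0}V_t\lesssim(1+\alpha\tau)^2\Big(\frac1\alpha+\frac{(1+\beta\tau)^2}\beta\Big)V_0\lesssim T_*V_0.$$
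Lemma 1 and (3) also give $V_t\lesssim V_0+\alpha\beta[u]_\infty^2\lesssim V_0$ for every $t$.

Restart these estimates at an arbitrary time. There is an integer $\Lambda\asymp T_*$ such that $S_t:=\sum_{k\ge t}V_k\le\Lambda V_t$ for all $t$, and $V_t\lesssim V_k$ whenever $k\le t$. Hence $S_{t+1}=S_t-V_t\le(1-1/\Lambda)S_t$. For $t\ge\Lambda$,
$$V_t\lesssim\frac1\Lambda\sum_{k=t-\Lambda}^{t-1}V_k\le\frac{S_{t-\Lambda}}\Lambda\lesssim e^{-t/\Lambda}V_0.$$
For $t<\Lambda$, use $V_t\lesssim V_0$. This proves (a).

For (c), extend the trajectory to a two-sided stationary sequence. Consider the runs started from $(\theta^*,0)$ at times $-k$ and $-k-1$. At time $-k$ they differ by one bounded update. By (a), their $L^2$ distance at any fixed time decays geometrically in $k$.

These runs therefore converge in $L^2$ to an adapted solution of (1) that is jointly stationary with the trajectory. By (a), every other run approaches this solution in $L^2$. Thus $\mathcal E$ exists and equals the stationary value of $\|e_t\|^2$. Its bound follows by letting $T\to\infty$ in (b). ∎

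### A.3 Technical Lemmas

**Lemma 1 (Dissipation).** *For admissible stepsizes with $\beta$ small enough,*
$$W_{t+1}-W_t+\frac\alpha{10}D_t^2\le2\alpha\,\mathbb E[y_t\xi_t]+O(\alpha\beta)\big(\sigma^2+\|u_t\|^2\big).$$

*Proof.* The vector $g_t-h_t=(1-\rho_t)\phi_t$ has conditional mean zero given $\mathcal F_t$. The terms that are linear in $u_t$ therefore cancel when we expand (4):
$$V_{t+1}-V_t=2\alpha\,\mathbb E[y_t\xi_t]-2\alpha\,\mathbb E[y_tp_t]+\alpha^2\|g_ty_t\|^2+\alpha\beta\|\phi_tq_t\|^2.$$
We have $\mathbb E[\rho_t^2|\mathcal F_t]\le\bar\rho$ and $\eta\sqrt{\bar\rho}\le1/2$. Hence
$$2\,\mathbb E[y_tp_t]\ge2\|y_t\|^2-\|y_t\|\|y_t'\|\ge\tfrac18D_t^2+\tfrac54\|y_t\|^2-\tfrac58\|y_t'\|^2.$$
The samples are consecutive, so $y_t'=y_{t+1}-\beta q_t\phi_{t+1}^\top\phi_t$. This gives $\|y_t'\|^2\le2\|y_{t+1}\|^2+2\beta^2\|q_t\|^2$, and so
$$W_{t+1}-W_t\le2\alpha\,\mathbb E[y_t\xi_t]-\frac\alpha8D_t^2+O(\alpha^2)D_t^2+O(\alpha\beta)\|q_t\|^2.$$
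Insert (5) and absorb the terms $O(\alpha\beta)D_t^2$. ∎

**Lemma 2 (Increments).** *For $k\ge1$, with sums over $t\le j<t+k$,*
$$\|u_{t+k}-u_t\|\lesssim\alpha\sum_jD_j,\qquad\|w_{t+k}-w_t\|\lesssim\beta(\sigma\sqrt k+\zeta k)+\beta\sum_j(\|u_j\|+D_j).$$

*Proof.* Sum (4) and use (5). The vectors $\phi_j(\xi_j-\mathbb E[\xi_j|s_j])$ are martingale differences with second moment at most $\sigma^2$. Therefore $\|\sum_j\phi_j\xi_j\|\le\sigma\sqrt k+\zeta k$. ∎

**Lemma 3 (Observability).** *For $m=\tau\lceil\log_2(2/\lambda)\rceil$ and any $n\ge16\tau/\lambda$,*
$$\|w_t\|\lesssim D_{t+m}+\beta\sqrt{\tau N}+\beta\sum_{j=t}^{t+m-1}(\|u_j\|+D_j),$$
$$\|u_t\|\lesssim\frac{\|w_t\|+\|w_{t+n}\|}{\beta n}+\frac{\zeta\tau}n+\Big(\frac1n+\alpha\Big)\sum_{j=t}^{t+n-1}D_j.$$

*Proof.* By (2) and Assumption 1, $\mathbb E[(\phi_{t+m}^\top w_t)^2|\mathcal F_t]\ge\frac\lambda2|w_t|^2$. Thus $\|w_t\|\lesssim\|y_{t+m}\|+\|w_{t+m}-w_t\|$, and Lemma 2 gives the first bound.

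For the second, sum the update of $w$ in (4) over $t\le j<t+n$:
$$\sum_j\phi_jh_j^\top u_t=\frac{w_t-w_{t+n}}\beta+\sum_j\phi_j\xi_j-\sum_j\phi_jp_j-\sum_j\phi_jh_j^\top(u_j-u_t).$$
Take conditional expectations given $\mathcal F_t$. Since $|\mathbb E[\phi_jh_j^\top|s_j]|\le2$, inequality (2) gives
$$\Big|\sum_j\mathbb E[\phi_jh_j^\top|\mathcal F_t]-nA\Big|\le8\tau,\qquad\Big|\sum_j\mathbb E[\phi_j\xi_j|\mathcal F_t]\Big|\le4\zeta\tau.$$
The left side of the conditioned identity thus has norm at least $(n\lambda-8\tau)|u_t|\ge n\lambda|u_t|/2$. Conditional expectation contracts $L^2$. By (5) and Lemma 2, the last two sums contribute $O(1+\alpha n)\sum_jD_j$. Divide by $n$. ∎

## B Proof of Theorem 2

We use the example of Section 4.2, started at $o$. Here $\theta^*=0$, and all constants are absolute. The hypothesis gives $\alpha^2\beta\tau^2\ge c_3/2-1$. For large $c_3$ we therefore have $L\ge3$ and $L\ge\tau/50$.

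**Step 1.** *Verify the assumptions.* The importance weights are $0$, $1$ or $16$. A cycle of the chain has mean length $10L$.

In episode $j$, the first two steps contribute $-\frac1{16}\nu_j\nu_j^\top$ and $\frac1{16}\nu_j\nu_j^\top$ in expectation to the sum defining $A$. The fourth step contributes $\nu_j^\perp\nu_j^{\perp\top}$. Since $\sum_j\nu_j^\perp\nu_j^{\perp\top}=\frac L2I$, we get $A=I/20$. The fourth steps alone also give $C\succeq I/20$.

From any state, the chain reaches $o$ within $5L$ steps. It is therefore at $o$ at time $5L$ with probability at least $(1-\frac1{5L})^{5L}\ge\frac14$. By Doeblin's bound, its distance from stationarity after $25L\le\tau$ steps is at most $(3/4)^5<1/4$.

**Step 2.** *Compute the mean effect of one episode.* No update occurs at a state with feature $0$. Condition on the rest times. The actions in different episodes are independent of each other and of the rest times. The conditional means of the iterates are thus multiplied by one fixed matrix per episode, in the frame $(\nu_j,\nu_j^\perp)$.

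Use superscripts $\parallel$ and $\perp$ for the components of these conditional means in this frame. By (4), a step with scalar quantities $\phi,g,h$ acts on $(u,w)$ by
$$\begin{pmatrix}1&\alpha\phi g\\-\beta\phi h&1-\beta\phi^2-\alpha\phi h\end{pmatrix}.$$
The first two steps involve only the parallel components. Averaging over the action, they act on $(u^\parallel,w^\parallel)$ by
$$\frac{15}{16}\begin{pmatrix}1&\frac\alpha{16}\\0&1-\frac\beta{16}\end{pmatrix}+\frac1{16}\begin{pmatrix}1&\alpha\\-\beta&1-\alpha-\beta\end{pmatrix}\begin{pmatrix}1&-\frac{31\alpha}{16}\\ \beta&1+\alpha-\frac\beta{16}\end{pmatrix}=\begin{pmatrix}1+\frac{\alpha\beta}{16}&O(\alpha\beta)\\O(\beta^2)&1-\frac\beta8+O(\beta^2)\end{pmatrix}.$$
The fourth step involves only the perpendicular components. By (1), it acts as
$$\theta^\perp\mapsto(1-\alpha)\theta^\perp,\qquad w^\perp\mapsto(1-\beta)w^\perp-\beta\theta^\perp.$$

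**Step 3.** *Find an invariant cone.* Consider the cone
$$u^\parallel>0,\qquad|w^\parallel|\le\sqrt\beta\,u^\parallel,\qquad|\theta^\perp|\le\sqrt\beta\,u^\parallel,\qquad|w^\perp|\le2\sqrt\beta\,u^\parallel.$$
It contains the initial point. Take a point in the cone, scaled so that $u^\parallel=1$. For small $c_2$, Step 2 shows that after the episode, in the same frame,
$$1+\frac{\alpha\beta}{20}\le u^\parallel\le2,\quad|w^\parallel|\le\Big(1-\frac\beta{10}\Big)\sqrt\beta,\quad|\theta^\perp|\le(1-\alpha)\sqrt\beta,\quad|w^\perp|\le(2-\beta)\sqrt\beta.$$
The last three bounds lie at least $\alpha\sqrt\beta/10$ below $\sqrt\beta$, $\sqrt\beta$ and $2\sqrt\beta$, respectively.

The next frame is rotated by $\psi=2\pi/L$, also when the episode index returns to $0$. We have $\psi\le\varepsilon\alpha\sqrt\beta$, where $\varepsilon$ can be made as small as we wish by increasing $c_3$.

The rotation changes each of $w^\parallel,\theta^\perp,w^\perp$ by $O(\psi)$, which is less than $\alpha\sqrt\beta/10$ for small $\varepsilon$. Since $|u^\perp|\le3\sqrt\beta$, it decreases $u^\parallel$ by at most
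$$\psi^2+3\psi\sqrt\beta\le4\varepsilon\alpha\beta.$$
For small $\varepsilon$, the new point is therefore in the cone, with $u^\parallel\ge1+\alpha\beta/40$.

**Step 4.** *Conclude.* Let $k_t$ be the number of episodes completed by time $t$. It is a function of the rest times. In the cone, $\theta^\parallel\ge(1-\sqrt\beta)u^\parallel$, and a partial episode changes the conditional mean by $O(\beta)u^\parallel$. Hence
$$\big|\mathbb E[\theta_t\mid\text{rest times}]\big|\ge\tfrac12(1+\alpha\beta/40)^{k_t}.$$
By the law of large numbers, $k_t/t\to1/10$ almost surely. For large $t$, Jensen's inequality thus gives $\mathbb E|\theta_t|\ge\frac14(1+\alpha\beta/40)^{t/20}$, which proves the theorem. ∎

## C Proof of Theorem 3 and Corollary 1

Condition (3) holds, so we can work with the stationary solution from Section A.2. We drop time indices from norms, and write $\omega(Y)=\|Y_\tau-Y_0\|$ for a stationary process $Y$.

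### C.1 Upper Bound

For $\beta\tau>1$, the claim is Theorem 1(c). Assume $\beta\tau\le1$, and put $X=\|u\|+\|w\|$.

**Step 1.** *A preliminary bound.* Divide (7) by $\sqrt T$ and let $T\to\infty$. This gives $X\lesssim D+\beta\sqrt{\tau N}$. Since $D\lesssim X$, Lemma 2 gives
$$\omega(u)\lesssim\alpha\tau X,\qquad\omega(w)\lesssim\beta\sqrt{\tau N}+\beta\tau X.$$
Apply Lemma 4 below with $Y=w$, $F_t=\phi_t\xi_t$ and $Y'=1$. Using $\zeta\sqrt\tau\le\sqrt N$ and $\beta\tau\le1$, we get
$$|\mathbb E[y_t\xi_t]|\le4\zeta\,\omega(w)\lesssim\beta N+\sqrt{\beta N}\,X.$$
In Lemma 1 we now have $W_{t+1}=W_t$. Therefore
$$X^2\lesssim D^2+\beta N\lesssim\beta N+\sqrt{\beta N}\,X+\beta X^2.$$
Decreasing $c_0$ if necessary, we conclude that
$$X\lesssim\sqrt{\beta N},\qquad\omega(w)\lesssim\beta\sqrt{\tau N},\qquad\omega(u)+\omega(e)\lesssim\alpha\sqrt{\tau N}. \tag{9}$$

**Step 2.** *Decouple the slow iterate.* Let $J=A^\top C^{-1}$ and $H=JA$. Then $|J|\lesssim1$, and $H\succeq\lambda^2I$ because $C\preceq I$. Define $\tilde u_t=u_t+\eta Jw_t$. By (9),
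$$\|e-\tilde u\|\lesssim\eta\sqrt{\beta N}\le\sqrt{\alpha N},\qquad\omega(\tilde u)\lesssim\alpha\sqrt{\tau N}.$$
By (4), $\tilde u_{t+1}=\tilde u_t+\alpha G_t$, where
$$G_t=-He_t+J\phi_t\xi_t+(H-J\phi_th_t^\top)e_t+(g_t-J\phi_t)\phi_t^\top w_t.$$
Each of the three random coefficients has stationary mean zero. For the last one, this follows from $\mathbb E_\mu[g_t\phi_t^\top]=A^\top=JC$.

Stationarity of $\|\tilde u_t\|^2$ gives $2\,\mathbb E[\tilde u_t^\top G_t]=-\alpha\|G\|^2=O(\alpha N)$. Apply Lemma 4 with $Y=\tilde u$ to the three centered terms. By (9), their total contribution is at most a constant times
$$\zeta\alpha\sqrt{\tau N}+\|\tilde u\|\beta\sqrt{\tau N}+\alpha\sqrt{\tau N}\sqrt{\beta N}\le2\alpha N+\|\tilde u\|\beta\sqrt{\tau N}.$$
Also $\mathbb E[\tilde u_t^\top He_t]\ge\lambda^2\|\tilde u\|^2-O(\sqrt{\alpha N})\|\tilde u\|$. Hence
$$\|\tilde u\|^2\lesssim\alpha N+\|\tilde u\|\big(\sqrt{\alpha N}+\beta\sqrt{\tau N}\big).$$
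It follows that $\mathcal E\lesssim\|\tilde u\|^2+\alpha N\lesssim N(\alpha+\beta^2\tau)$. ∎

### C.2 Lower Bound

Use the examples of Section 4.3 with $L=\lfloor\sqrt{\min\{\tau,1/\beta\}/2}\rfloor$. Then $L\ge4$, $L^2\asymp\min\{\tau,1/\beta\}$ and $\beta L^2\le1$.

**Step 1.** *Verify the assumptions.* The stationary distribution is uniform. Two lazy walks on $\mathbb Z_L$ can be coupled to meet in expected time at most $L^2/4$ [20, Section 5.3]. Once they agree, each further step couples the features with probability at least $1/2$. By Markov's inequality, the distance from stationarity is at most $1/4$ after $L^2+8\le2L^2\le\tau$ steps.

Direct calculation gives
$$\mathbb E[f_{t+1}|\mathcal F_t]=\ell f_t,\qquad\mathbb Ef_t=0,\qquad\mathbb Ef_t^2=\tfrac12,\qquad\ell\ge\tfrac12,\qquad\frac4{L^2}\le1-\ell\le\frac{\pi^2}{L^2}.$$
Thus $A=C=1$, $b=\theta^*=0$ and $\xi_t=r_t$. We have $|R_t^{(1)}|\le\zeta$. The reward $R_t^{(2)}$ has conditional mean zero, and
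$$|R_t^{(2)}|\le\frac{\sigma L}{10}\Big(\frac{2\pi}L+\frac{\pi^2}{L^2}\Big)\le\sigma.$$
Both choices therefore respect the noise parameters.

The updates reduce to
$$\theta_{t+1}=\theta_t+\alpha\big(R_t-(1-\gamma\chi_t)\theta_t-\gamma\chi_tw_t\big),\qquad w_{t+1}=w_t+\beta\big(R_t-(1-\gamma\chi_t)\theta_t-w_t\big). \tag{10}$$
Since $\gamma=1/4$, they preserve the set $\{|\theta|\le3\sigma,\ |w|\le5\sigma\}$. The projections in Theorem 3(b) are therefore never active.

**Step 2.** *Bias terms.* Take $\kappa=1/2$. Stationary expectations in the first update of (10) give $|\mathbb E[\chi_tw_t]|\le5\sqrt{\mathcal E}$. Unrolling the second update gives
$$\|w_t-w_t^0\|\le\tfrac54\sqrt{\mathcal E},\qquad w_t^0:=\beta\sum_{k\ge0}(1-\beta)^kR_{t-1-k}.$$
Moreover, $\mathbb E[\chi_tR_{t-1-k}]=\frac12\ell^k\,\mathbb E[f_1R_0]$. Therefore
$$\tfrac{25}4\sqrt{\mathcal E}\ge|\mathbb E[\chi_tw_t^0]|=\frac{\beta\,|\mathbb E[f_1R_0]|}{2(1-\ell(1-\beta))}\gtrsim\beta L^2\,|\mathbb E[f_1R_0]|.$$
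For the two rewards,
$$\mathbb E[f_1R_0^{(1)}]=\frac{\zeta\ell}2\ge\frac\zeta4,\qquad\mathbb E[f_1R_0^{(2)}]=\frac{\sigma L(1-\ell^2)}{20}\ge\frac\sigma{5L}.$$
This yields $\mathcal E\gtrsim\zeta^2\min\{1,\beta\tau\}^2$ and $\mathcal E\gtrsim\sigma^2\beta\min\{1,\beta\tau\}$, respectively.

**Step 3.** *Variance terms.* These are needed only when $\beta\tau\le1$, so that $L^2\asymp\tau$. Take $\kappa=0$. The signs $\chi_t$ are then i.i.d., centered and independent of the walk. By (10), $\bar\theta_t=\mathbb E[\theta_t\mid\text{walk}]$ satisfies $\bar\theta_{t+1}=(1-\alpha)\bar\theta_t+\alpha R_t$. Hence
$$\mathcal E\ge\Big\|\alpha\sum_{k\ge0}(1-\alpha)^kR_{-k}\Big\|^2.$$
The variables $R_t^{(2)}$ are orthogonal, with second moment $\sigma^2L^2(1-\ell^2)/200\ge\sigma^2/50$. This gives $\mathcal E\gtrsim\alpha\sigma^2$.

The variables $R^{(1)}_j$ and $R^{(1)}_k$ have covariance $\frac12\zeta^2\ell^{|j-k|}\ge0$. Keeping only the pairs with $j\ge k$ in the expanded square gives
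$$\mathcal E\ge\frac{\alpha\zeta^2}{4(1-\ell(1-\alpha))}\gtrsim\alpha\zeta^2\tau.$$

In either regime, $\Psi$ is the sum of at most four terms, and each term is attained up to a constant by one of these examples. The worst example therefore has $\mathcal E\gtrsim\Psi$. ∎

### C.3 Proof of Corollary 1

For small $c$, we have $\beta\tau\le1$, the hypotheses of Theorem 3(a) hold, and $T_*\asymp1/\alpha$. Theorem 3(a) and (9) give $\mathcal E+X^2\lesssim\alpha N\le c\epsilon$. Apply Theorem 1(a) to the given run and the stationary one:
$$\mathbb E|\theta_t-\theta^*|^2\lesssim c\epsilon+e^{-c_1t/T_*}\big(|\theta_0-\theta^*|^2+c\epsilon\big).$$
The claim follows by taking $c$ small, since $1/\alpha\asymp\tau+N/\epsilon$. ∎

### C.4 Technical Lemma

**Lemma 4 (Decorrelation).** *Let $Y,Y'$ be adapted, square-integrable vector processes that are jointly stationary with the trajectory. Let $F_t=F(s_t,a_t,s_{t+1})$ be a bounded matrix with $\mathbb E_\mu F_t=0$ and $|\mathbb E[F_t|s_t]|\le B$. Then*
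$$|\mathbb E[Y_t^\top F_tY_t']|\le4B\big(\omega(Y)\|Y'\|+\|Y\|\,\omega(Y')\big).$$

*Proof.* Let $P_j=\mathbb E[Y_{-j\tau}^\top F_0Y'_{-j\tau}]$. By (2), $|\mathbb E[F_0|\mathcal F_{-j\tau}]|\le2B\,2^{-j}$ for every $j\ge0$. In particular, $P_j\to0$. Conditioning on $\mathcal F_{-j\tau}$ and applying the Cauchy–Schwarz inequality gives
$$|P_j-P_{j+1}|\le2B\,2^{-j}\big(\omega(Y)\|Y'\|+\|Y\|\,\omega(Y')\big).$$
Summing over $j\ge0$ bounds $|P_0|$ as claimed. ∎
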